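# Robust Optimization with Graph Diffusion Models from a Constant Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Patrol planners in green security can model poachers with a diffusion model and then hedge against every distribution in a KL ball around it. The worst distribution in the ball is concentrated on outcomes that the model almost never generates, and existing guarantees do not control the cost of finding it as the park grows. We determine when this game can be solved at scale for denoisers that pass messages on a graph.

On planar graphs of bounded degree, the entire KL ball can be learned to error $\epsilon$ per target from a number of ordinary, unguided samples that does not depend on the number $K$ of targets. This holds for arbitrary network weights with a fixed Lipschitz bound, and for radii linear in $K$. It yields a near-optimal mixed patrol strategy in time linear in $K$, without concavity assumptions.

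We also prove converses. On square grids the sample complexity of the game is $\exp(\widetilde\Theta(\epsilon^{-2}))$. On any subgraph-closed class of bounded-degree graphs, it is bounded independently of $K$ if and only if the class is hyperfinite. The exponent that replaces $2$ is exactly the separator dimension of the class.

## 1 Introduction

Rangers must spread limited effort over a large protected area while knowing little about where poachers will act (Fang et al., 2015; Xu et al., 2021). Kong et al. (2025) proposed to learn poacher behavior with a diffusion model $p$. They then choose the mixed patrol strategy that performs best against the worst distribution within KL divergence $\rho$ of $p$. Their method, DiffOracle, combines double oracle with twisted sequential Monte Carlo (SMC), and they prove that it stops after finitely many iterations.

This leaves open whether the game can be solved for a whole park. Their theorem gives no bound on the number of iterations, and its sample size contains an unquantified SMC constant. Their experiments have 20 or 30 targets.

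The difficulty grows quickly with the park. A model that errs by a fixed number of nats per target requires $\rho$ to be proportional to the number $K$ of targets. Nature can then move to events of probability $e^{-\Theta(K)}$. For example, let $p$ be uniform on $[0,1]^K$. The ball of radius $K$ contains the uniform distribution on $[1-1/e,1]^K$, whose coordinates have mean above $0.8$. A sample from $p$ has average coordinate above $2/3$ with probability at most $e^{-K/18}$. Reweighting samples therefore needs exponentially many of them.

We use a feature of DiffOracle that its analysis does not: its denoiser is a graph convolutional network on the map of the park. Distant regions are then almost independent, so rare outcomes can be assembled from pieces that are not rare. Our estimator uses the observed frequency of a pattern on a region when that pattern is common, and backs off to smaller regions when it is not. Each back-off introduces an error along a cut. However, nature must spend a large amount of KL divergence to trigger one, so the total error stays small.

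The limits of this approach come from error-correcting codes. A local model can obey global constraints that restrict nature and yet almost never show in a sample. We prove that this obstruction matches our upper bound on every subgraph-closed class of bounded degree.

The paper makes four contributions. (1) **Learning the ambiguity set:** one estimate approximates all KL balls of radius $O(K)$, from a number of samples independent of $K$ (Theorem 5.2). (2) **Solving the game:** we give a linear-time approximation scheme for the robust patrol problem that uses no guided sampling (Theorem 5.3). (3) **The optimal rate on grids:** we determine the logarithm of the sample complexity up to logarithmic factors (Theorem 6.1). (4) **A classification of graphs:** we identify the classes on which a sample size independent of $K$ is possible, and the exponent for each class (Theorem 6.2).

## 2 Related Works

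**Diffusion Models.** Twisted SMC is exact as the number of particles tends to infinity (Wu et al., 2023), but sampling a reweighted diffusion model is intractable in general (Gupta et al., 2024). Moitra et al. (2026a,b) give efficient algorithms for linear and low-dimensional convex rewards, assuming exact scores. Our utilities are nonconvex and involve all $K$ coordinates, and our network need not be the score of any distribution. In exchange, we assume locality and measure error per target. Locality has been used for score estimation by Gottwald et al. (2025), and for particle filters by Rebeschini and van Handel (2015) and Ning (2026).

**Distributionally Robust Optimization.** The dual form of a KL constraint is standard (Hu and Hong, 2013). Besides Kong et al. (2025), the closest formulation is that of Brenner and Amin (2026). They center a KL ball at a learned density and generate scenarios by adaptive importance sampling. The cost of importance sampling is typically exponential in the divergence between target and proposal (Chatterjee and Diaconis, 2018). Wen and Yang (2026) instead optimize over a parametric family of generators.

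**Approximation by Decomposition.** Cutting a planar graph into small pieces is a classical source of approximation schemes (Lipton and Tarjan, 1980; Baker, 1994). Jung and Shah (2007) apply it to the log-partition function of a known graphical model, and Newman and Sohler (2013) to property testing on hyperfinite graphs. Duffield et al. (1995) estimate large deviations of a time series from blocks of a fixed length. The idea of backing off comes from language modeling (Katz, 1987). Our additions are the capped recursion (3) and its analysis, which charges back-off errors to nature's KL budget.

**Local Codes.** Bravyi et al. (2010) bound the parameters of geometrically local codes. Baspin (2023) shows that their classical bound is tight and constructs local codes on expanding graphs. Our layouts follow the same idea of stretching bits into repetition codes. Hiding a coset by erasures is due to Ozarow and Wyner (1984). We use these tools to prove lower bounds for robust planning.

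## 3 Preliminaries on Graph Diffusion Models

The targets are the $K$ vertices of a graph $G=(V,E)$ of maximum degree $\Delta$. Write $\mathcal B_R(S)$ for the vertices within distance $R$ of a vertex or set $S$, and let $v_R=\max_j|\mathcal B_R(j)|$. Poaching intensities are scaled to $[0,1]$. The context on which the model is conditioned is fixed and omitted.

**Sampler.** Starting from $\mathbf z^T$, the model computes
$$\mathbf z^{t-1}=a_t\mathbf z^t+c_tf_t(\mathbf z^t)+\beta_t\boldsymbol\xi^t,\qquad t=T,\dots,1, \tag{1}$$
where $a_t,c_t\ge0$ and $a_t+c_t\le1$. All coordinates of $\mathbf z^T,\boldsymbol\xi^T,\dots,\boldsymbol\xi^1$ are independent Gaussians. The denoiser $f_t:\mathbb R^K\to[0,1]^K$ is the network's estimate of the clean sample, clipped to the data range. The output $\mathbf z$ is $\mathbf z^0$ clipped to $[0,1]^K$, and $p$ is its law.

With a clipped denoiser, the recursion of Kong et al. (2025) is (1) with $a_t=1-1/t$ and $c_t=1/t$. The DDPM sampler of Ho et al. (2020), which they implement, also has this form. In its usual notation, $a_t+c_t=(\sqrt{\alpha_t}+\sqrt{\bar\alpha_{t-1}})/(1+\sqrt{\bar\alpha_t})\le1$, and its last step adds no noise.

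**Assumption 1.** There are an integer $\ell\ge1$ and numbers $\lambda_t$ with $\sum_tc_t\lambda_t\le\Lambda$ such that, for all $t,j,\mathbf z,\mathbf z'$,
$$|f_{t,j}(\mathbf z)-f_{t,j}(\mathbf z')|\le\lambda_t\max_{i\in\mathcal B_\ell(j)}|z_i-z_i'|.$$

An $\ell$-layer graph convolutional network with Lipschitz activations satisfies this for some $\Lambda$, whatever its weights. We do not require $\Lambda$ to be small. The number of steps $T$ enters our bounds only through $\Lambda$.

**Locality.** Call $\omega_i=(z_i^T,\xi_i^T,\dots,\xi_i^1)$ the *seed* of target $i$. The following bound is in the style of Lieb and Robinson (1972).

**Lemma 3.1.** If two runs of (1) have the same seeds on $\mathcal B_{k\ell}(j)$, their outputs at $j$ differ by at most $\Lambda^k/k!$.

*Proof.* See Appendix A.

## 4 Problem Formulation

A patrol is a vector in $\mathcal X=\{\mathbf x\ge0:\sum_jx_j\le B\}$. For a distribution $\nu$, let $\mathcal T_\rho(\nu)=\{\tau:D_{\rm KL}(\tau\|\nu)\le\rho\}$. The game of Kong et al. (2025) asks for a mixed strategy $\pi$ over $\mathcal X$ that maximizes
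$$\mathrm{Val}(\pi)=\inf_{\tau\in\mathcal T_\rho(p)}\mathbb E_{\mathbf x\sim\pi}\mathbb E_{\mathbf z\sim\tau}[u(\mathbf x,\mathbf z)].$$
Let $\mathrm{OPT}=\sup_\pi\mathrm{Val}(\pi)$. The *gap* of $\pi$ is $\mathrm{OPT}-\mathrm{Val}(\pi)$. We allow any radius $\rho\le rK$, where $r\ge1$ is a parameter.

**Assumption 2.** The utility is $u(\mathbf x,\mathbf z)=\sum_ju_j(x_j,z_j)$, where each $u_j$ takes values in $[0,1]$ and is 1-Lipschitz in each argument. The budget satisfies $B\le K$.

The wildlife utility of Kong et al. has this form after rescaling. Since $u$ takes values in $[0,K]$, we aim for a gap of $\epsilon K$.

To compare ambiguity sets, let
$$W(\tau,\tau')=\inf\ \tfrac1K\,\mathbb E\|\mathbf z-\mathbf z'\|_1,$$
where the infimum is over couplings of $\tau$ and $\tau'$. Let $d_H$ be the Hausdorff distance between sets of distributions induced by $W$. Replacing $\mathcal T_\rho(p)$ by a set at distance $\epsilon$ changes every $\mathrm{Val}(\pi)$ by at most $\epsilon K$. This holds for every utility that is 1-Lipschitz in $\|\mathbf z\|_1$, separable or not.

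## 5 Robust Optimization with a Back-off Model

Section 5.1 divides the park into nested regions. Section 5.2 uses them to learn the ambiguity set, and Section 5.3 solves the resulting game.

Fix $\epsilon\in(0,1/2)$ and put $q=\lceil8r/\epsilon\rceil$. Let $k$ be the least positive integer such that
$$\Lambda^k/k!\le\epsilon^2/(4q\,v_{k\ell}^2), \tag{2}$$
and set $R=k\ell$, $v=v_R$ and $\zeta=\epsilon^2/v^2$.

We have $v_{k\ell}\le(\Delta+1)^{k\ell}$. For fixed $\Delta,\ell,\Lambda,r$, it follows that $k=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ and $v=\epsilon^{-o(1)}$ as $\epsilon\to0$. On a square grid, $v=O(\log^2(1/\epsilon))$.

### 5.1 Hierarchies of Regions

Call sets of targets *separated* if their $R$-neighborhoods are pairwise disjoint.

**Definition 5.1 (Hierarchy).** An $(s,b)$-*hierarchy* is a forest whose nodes are nonempty subsets of $V$, with the following properties.

1. The roots are separated, have size at most $s$, and cover all but at most $\epsilon K$ targets.
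2. The children of a node $Q$ are separated proper subsets of $Q$. The targets of $Q$ that lie in no child form its *seam* $S_Q$.
3. Along every downward path, the sizes of the seams sum to at most $b$.

**Proposition 5.1.**

- **Item 1:** If deleting at most $\epsilon K/v$ vertices of $G$ leaves components of size at most $s$, then $G$ has an $(s,s)$-hierarchy.
- **Item 2:** Let $D\ge1$. If every $n$-vertex subgraph of $G$ has treewidth at most $\kappa n^{1-1/D}-1$, then $G$ has an $(s,b)$-hierarchy with $s=(2D\kappa v^2/\epsilon)^D$ and $b=\epsilon s\log_2(2s)$.

*Proof.* See Appendix A.

Planar graphs satisfy Item 2 with $D=2$ and an absolute constant $\kappa$. The hierarchy does not depend on the samples or the utilities, and we treat it as given in running times.

### 5.2 Learning the Ambiguity Set

Let $Y=\{0,1/q,\dots,1\}$, and set
$$L=\log(|Y|/\zeta),\qquad h=4L(s+rb/\epsilon),\qquad\theta=e^{-h}.$$

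**Algorithm 1 (Back-off model).**

1. Draw $N$ independent samples from $p$.
2. Round each coordinate $z$ of each sample independently to $y\in Y$, with probability $\chi(y\mid z)\propto e^{-q|y-z|}$.
3. For each node $Q$, let $\hat p_Q$ be the empirical distribution of the rounded samples on $Y^Q$.
4. From the leaves upward, compute the following weights, where an empty product is $1$:
$$w_Q(\mathbf y)=\begin{cases}\hat p_Q(\mathbf y)&\text{if }\hat p_Q(\mathbf y)\ge\theta,\\[2pt]\min\Big\{\theta,\ \prod_{Q'\text{ child of }Q}w_{Q'}(\mathbf y_{Q'})\Big\}&\text{otherwise.}\end{cases} \tag{3}$$
5. For each root $Q$, normalize $w_Q$ to a distribution $\mu_Q$. Return the product $\mu$ of these distributions, with uncovered targets fixed at $0$.

**Theorem 5.2.** Suppose that Assumption 1 holds, that $G$ has an $(s,b)$-hierarchy, and that
$$N\ge96\,e^h\zeta^{-2}\log\frac{4s|Y|^s}{\epsilon\delta}.$$
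Then, with probability at least $1-\delta$,
$$d_H\big(\mathcal T_\rho(p),\mathcal T_\rho(\mu)\big)\le9\epsilon\qquad\text{for all }\rho\in[0,rK]\text{ simultaneously.}$$

*Proof.* Appendix B gives the full argument. It rests on three points.

- Backing off discards constraints. Hence $\mu$ essentially never underestimates a probability, and nature loses no options.
- A pattern's weight is essentially at most the true probability of matching it outside the seams at which it backed off. Hence nature can imitate any option under $\mu$, except on those seams.
- The cap in (3) makes a back-off cost $h$ nats. A budget of $\rho$ therefore buys only about $\rho b/h$ seam targets. ∎

The sample size does not involve $K$. For fixed $\delta$, it satisfies $\log N=O((s+rb/\epsilon)\log(rv/\epsilon))$. Under Item 2 of Proposition 5.1, with the other parameters fixed, this gives
$$\log N=O\big((v^2/\epsilon)^D\log^2(1/\epsilon)\big)=\epsilon^{-D-o(1)}. \tag{4}$$
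With blocks of a single size we would have $b=s$, and the same bound would give the exponent $D+1$.

### 5.3 Solving the Game

Because $\mu$ is a product over small blocks, nature's response to a patrol strategy can be computed exactly.

Let $\mathcal A$ be the set of multiples of $\epsilon$ in $[0,1/\epsilon]$. Let $\mathcal P$ be the polytope of tuples $\mathbf m=(m_j)_{j\in V}$ of distributions on $\mathcal A$ whose means sum to at most $B$. Define
$$U(\mathbf m,\mathbf y)=\sum_j\mathbb E_{x\sim m_j}u_j(x,y_j),\qquad\Phi_\alpha(\mathbf m)=-\alpha\log\mathbb E_{\mathbf y\sim\mu}\,e^{-U(\mathbf m,\mathbf y)/\alpha}.$$
The function $\Phi_\alpha$ is a sum of terms, one for each root or uncovered target.

**Algorithm 2 (Patrol strategy).** Put $\hat\rho=\max\{\rho,\epsilon^2K/s\}$ and $I=\lceil2sr/\epsilon^2\rceil$.

1. For each multiple $\alpha$ of $\epsilon/r$ in $(0,\,s/\epsilon^2+\epsilon/r]$, run $I$ Frank–Wolfe steps to maximize $\Phi_\alpha$ over $\mathcal P$.
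2. Keep the result $(\alpha,\mathbf m)$ with the largest score $\Phi_\alpha(\mathbf m)-\alpha\hat\rho$.
3. The point $\mathbf m$ is a convex combination of $I$ vertices of $\mathcal P$, each of which randomizes at most one target. In each vertex, set that target's effort to zero. Return the resulting mixture of patrols.

**Theorem 5.3.** Suppose that Assumptions 1 and 2 hold and that $K\ge1/\epsilon$. On the event of Theorem 5.2, Algorithm 2 returns a mixture of at most $I$ patrols in $\mathcal X$ whose gap is at most $24\epsilon K$. Its score is within $14\epsilon K$ of $\mathrm{OPT}$. Apart from drawing the samples, the two algorithms use $K\cdot\mathrm{poly}(N)$ arithmetic operations and utility evaluations.

*Proof.* See Appendix C.

## 6 Sample Complexity Analysis

A *planner* knows $G$, the utilities, $B$, $\rho$ and the bounds $\ell,\Lambda$. It sees the model only through independent samples and has unlimited computation. We begin with square grids, the usual maps in green security.

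**Theorem 6.1.** On square grids, for fixed $\ell,\Lambda,r$, an expected gap of $\epsilon K$ can be achieved with
$$\exp\big(O(\epsilon^{-2}\log^{10}(1/\epsilon))\big)$$
samples. Conversely, let $\ell=1$, $\Lambda=64$ and $\rho=K$, and let $\epsilon$ be small enough. On every square grid of side at least $1/\epsilon$, a planner that always achieves expected gap $\epsilon K$ needs
$$\exp\big(\Omega(\epsilon^{-2}/\log^4(1/\epsilon))\big)$$
samples.

*Proof.* See Appendix E.

Now let $\mathcal G$ be a nonempty class of graphs of bounded degree that is closed under taking subgraphs. Let $N_{\mathcal G}(\epsilon;\ell,\Lambda,r)\in\mathbb N\cup\{\infty\}$ be the least sample size with which some planner has expected gap at most $\epsilon K$ on every instance with $G\in\mathcal G$ and $\rho\le rK$ that satisfies Assumptions 1 and 2.

**Definition 6.1.** The class $\mathcal G$ is *hyperfinite* if for every $\epsilon>0$ there is an $s$ such that each graph in $\mathcal G$ can be split into components of size at most $s$ by deleting at most an $\epsilon$ fraction of its vertices. Its *separator dimension* $\dim\mathcal G$ is the infimum of all $D\ge1$ such that its $n$-vertex graphs have treewidth $O(n^{1-1/D})$. If there is no such $D$, then $\dim\mathcal G=\infty$.

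Forests, such as river networks, have dimension 1. The subgraphs of the square grid have dimension 2.

**Theorem 6.2.**

- **Item 1:** $N_{\mathcal G}(\epsilon;\ell,\Lambda,r)$ is finite for all values of its arguments if and only if $\mathcal G$ is hyperfinite. Otherwise it is infinite at $\epsilon=1/20$ for some $\ell,\Lambda,r$.
- **Item 2:** The exponent of the sample complexity is the separator dimension:
$$\sup_{\ell,\Lambda,r}\ \limsup_{\epsilon\to0}\ \frac{\log\log N_{\mathcal G}(\epsilon;\ell,\Lambda,r)}{\log(1/\epsilon)}=\dim\mathcal G.$$

*Proof.* The upper bounds follow from Section 5. The lower bounds are proved in Appendices D and F, in three steps.

- **Step 1:** We turn a code with local parity checks into a diffusion model. Its output is determined by a heavily erased random element of a hidden coset of the dual code.
- **Step 2:** We show that a sample reveals something about the coset only if an entire codeword escapes erasure. Nature, however, can undo all erasures for $O(1)$ nats per target.
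- **Step 3:** We build codes with large distance on graphs without small separators, and utilities for which the best patrol depends on the coset. ∎

All hard instances have utilities that are linear in effort on $[0,1]$. The lower bounds also apply to learning $\mathcal T_\rho(p)$, since an estimate of that set yields a planner.

Access to the weights escapes these sample bounds. It still does not allow a running time polynomial in $1/\epsilon$.

**Proposition 6.3.** For some fixed $\ell,\Lambda,r$, it is NP-hard to approximate $\mathrm{OPT}$ within $1/3$ on square grids, even when the denoiser is given explicitly.

*Proof.* See Appendix G.

## 7 Conclusion

For graph diffusion models, the separators of the graph determine how many samples KL-robust planning requires. On bounded-degree planar maps, a fixed number of ordinary samples determines the whole ambiguity set to any fixed accuracy, and a near-optimal patrol strategy follows in linear time.

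These results concern scaling. The constants are far too large for direct use, and Theorem 6.1 shows that exponential dependence on $1/\epsilon$ cannot be avoided in the worst case. Two questions remain open: the optimal running time when the weights are available, and the case in which patrols change the poachers' later behavior.

## References

- B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM*, 1994.
- N. Baspin. On combinatorial structures in linear codes. arXiv:2309.16411, 2023.
- S. Bravyi, D. Poulin, B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. *Phys. Rev. Lett.*, 2010.
- A. Brenner, S. Amin. Adaptive scenario generation for KL-DRO around a learned density model. arXiv:2610.40644, 2026.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- N. Duffield, J. Lewis, N. O'Connell, R. Russell, F. Toomey. Entropy of ATM traffic streams: a tool for estimating QoS parameters. *IEEE JSAC*, 1995.
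- F. Fang, P. Stone, M. Tambe. When security games go green. *IJCAI*, 2015.
- R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- G. Gottwald, S. Liu, Y. Marzouk, S. Reich, X. Tong. Localized diffusion models. arXiv preprint, 2025.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- Z. Hu, L. J. Hong. Kullback–Leibler divergence constrained distributionally robust optimization. *Optimization Online*, 2013.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- K. Jung, D. Shah. Local algorithms for approximate inference in minor-excluded graphs. *NeurIPS*, 2007.
- S. Katz. Estimation of probabilities from sparse data for the language model component of a speech recognizer. *IEEE Trans. ASSP*, 1987.
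- L. Kong, H. Wang, Y. Pan, C. W. Kim, M. Song, A. Nguyen, T. Wang, H. Xu, M. Tambe. Robust optimization with diffusion models for green security. *UAI*, 2025.
- T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 1999.
- E. Lieb, D. Robinson. The finite group velocity of quantum spin systems. *Comm. Math. Phys.*, 1972.
- R. Lipton, R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.
- A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026a.
- A. Moitra, A. Risteski, D. Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361, 2026b.
- I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*, 2013.
- N. Ning. Twisted block particle filters. arXiv:2611.28848, 2026.
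- L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Lab. Tech. J.*, 1984.
- P. Rebeschini, R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 2015.
- N. Robertson, P. Seymour. Graph minors II: algorithmic aspects of tree-width. *J. Algorithms*, 1986.
- J. Wen, J. Yang. Distributionally robust optimization via generative ambiguity modeling. arXiv:2602.08976, 2026.
- L. Wu, B. Trippe, C. Naesseth, D. Blei, J. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*, 2023.
- L. Xu, A. Perrault, F. Fang, H. Chen, M. Tambe. Robust reinforcement learning under minimax regret for green security. *UAI*, 2021.
- E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Inf. Process. Lett.*, 1984.

# Appendix

We use three standard facts throughout.

- *Donsker–Varadhan:* $\mathbb E_\tau g\le D_{\rm KL}(\tau\|\nu)+\log\mathbb E_\nu e^g$.
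- *Data processing:* applying a Markov kernel to both arguments does not increase $D_{\rm KL}(\tau\|\nu)=\mathbb E_\tau\log(d\tau/d\nu)$. This also holds when $\nu$ is a finite measure of any total mass.
- *Bounded differences:* if $g$ is a function of independent variables, and the $i$-th variable can change $g$ by at most $d_i$, then $\log\mathbb Ee^{t(g-\mathbb Eg)}\le t^2\sum_id_i^2/8$.

## A Proofs of Lemma 3.1 and Proposition 5.1

**Proof of Lemma 3.1.** For $0\le m\le k$, let $d_m(t)$ be the largest difference between the two runs at time $t$ on $\mathcal B_{(k-m)\ell}(j)$. The seeds agree on these sets, so $d_m(T)=0$ and the noise terms cancel.

Since $f_t$ takes values in $[0,1]^K$, we have $d_0(t-1)\le a_td_0(t)+c_t$. Hence $d_0\le1$ throughout. For $m\ge1$, Assumption 1 gives
$$d_m(t-1)\le d_m(t)+c_t\lambda_t\,d_{m-1}(t).$$
Put $\Lambda_t=\sum_{t'>t}c_{t'}\lambda_{t'}$. Using $(x+y)^m\ge x^m+mx^{m-1}y$, downward induction on $t$ gives $d_m(t)\le\Lambda_t^m/m!$. Take $m=k$ and $t=0$. Clipping does not increase differences. ∎

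**Proof of Proposition 5.1, Item 1.** From each component, keep the vertices at distance greater than $R$ from the deleted set. Their $R$-neighborhoods stay inside the component, so the resulting sets are separated. At most $\epsilon K$ vertices are lost. Use the nonempty sets as roots with no children. ∎

**Proof of Item 2.** In a graph of treewidth $t$, for any vertex set $Q$, one can delete at most $t+1$ vertices so that each remaining component contains at most $|Q|/2$ vertices of $Q$ (Robertson and Seymour, 1986).

Given a set $Q$, apply this to the subgraph induced on $\mathcal B_R(Q)$, which has at most $v|Q|$ vertices. Let $X$ be the deleted set. From each component, form a child of $Q$ out of the vertices of $Q$ at distance greater than $R$ from $X$ in $G$, omitting empty sets. The $R$-ball of such a vertex is connected, lies in $\mathcal B_R(Q)$ and avoids $X$. It therefore stays in its component, and the children are separated. Each child has size at most $|Q|/2$, and
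$$|S_Q|\le v|X|\le\kappa v^2|Q|^{1-1/D}.$$

Start from $V$ and recurse. Take the maximal nodes of size at most $s$ as the roots. They are separated, because any two of them descend from different children of a common ancestor.

Each uncovered target lies in the seam of a node $Q$ with $|Q|>s$. Charge that seam evenly to the members of $Q$. The sizes of the nodes that contain a given target at least double at each step upward. So each target is charged at most
$$\kappa v^2s^{-1/D}/(1-2^{-1/D})\le2D\kappa v^2s^{-1/D}=\epsilon.$$
Finally, a downward path from a root has at most $\log_2(2s)$ nodes, and each has a seam of size at most $\kappa v^2s^{1-1/D}\le\epsilon s$. ∎

## B Proof of Theorem 5.2

We will use a lifting property. If $\nu'$ is a marginal of $\nu$, then $\mathcal T_\rho(\nu')$ is exactly the set of corresponding marginals of members of $\mathcal T_\rho(\nu)$. One inclusion is data processing. For the other, extend a distribution using the conditional law under $\nu$, which leaves its divergence unchanged.

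### Step 1: A model with exact independence

Let $\tilde z_j$ be the output at $j$ when the seeds outside $\mathcal B_R(j)$ are replaced by zero. By Lemma 3.1 and (2),
$$|z_j-\tilde z_j|\le\zeta/(4q).$$
Let $P$ be the law of $\mathbf z$ after rounding by $\chi$. Let $\tilde{\mathbf y}$ be the rounding of $\tilde{\mathbf z}$, and let $\tilde P$ be its law. Then $\tilde P$ has full support on $Y^K$, and its restrictions to separated sets are independent.

The function $\log\chi(y\mid z)$ is $2q$-Lipschitz in $z$. Hence the marginals on any set $Q$ satisfy
$$\big|\log\big(P_Q(\mathbf y)/\tilde P_Q(\mathbf y)\big)\big|\le\zeta|Q|/2. \tag{5}$$

The normalizer of $\chi$ is at least $e^{-1/2}$. Therefore
$$\mathbb E[e^{q|y-z|/2}\mid z]\le2e^{1/2}\sum_{i\ge0}e^{-i/2}<e^3.$$
Consider any law of $(\mathbf z,\tilde{\mathbf z},\tilde{\mathbf y})$ within divergence $rK$ of their true joint law. By Donsker–Varadhan, it satisfies $\mathbb E\|\tilde{\mathbf y}-\tilde{\mathbf z}\|_1\le2(r+3)K/q\le\epsilon K$. Also $\|\mathbf z-\tilde{\mathbf z}\|_1\le\epsilon K$ almost surely. The lifting property now gives
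$$d_H\big(\mathcal T_\rho(p),\mathcal T_\rho(\tilde P)\big)\le2\epsilon\qquad(\rho\le rK). \tag{6}$$

### Step 2: Good roots

Call a root *good* if, for every node $Q$ of its tree and every $\mathbf y\in Y^Q$,
$$\max\{\hat p_Q(\mathbf y),P_Q(\mathbf y)\}\ge\theta\quad\Longrightarrow\quad\big|\log\big(\hat p_Q(\mathbf y)/P_Q(\mathbf y)\big)\big|\le\zeta/2. \tag{7}$$

Fix $Q$ and $\mathbf y$. If $P_Q(\mathbf y)\ge\theta/2$, the Chernoff bound shows that the relative error of $\hat p_Q(\mathbf y)$ exceeds $\zeta/4$ with probability at most $2e^{-N\theta\zeta^2/96}$. If $P_Q(\mathbf y)<\theta/2$, then $\hat p_Q(\mathbf y)\ge\theta$ has probability at most $e^{-N\theta/6}$.

A tree has at most $2s$ nodes. By the choice of $N$, each root is bad with probability at most $\epsilon\delta$. By Markov's inequality, with probability at least $1-\delta$ the bad roots contain at most $\epsilon K$ targets. Fix samples for which this holds.

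The good roots then cover all but $2\epsilon K$ targets. **In Steps 3–6, $\tilde P$ and $\mu$ denote the marginals on the union of the good roots**, and $W$ is still normalized by $K$. Both marginals are products over these roots. By the lifting property, restoring the other targets adds at most $2\epsilon$ to $d_H$. In view of (6), it suffices to prove
$$d_H\big(\mathcal T_\rho(\tilde P),\mathcal T_\rho(\mu)\big)\le4.5\epsilon. \tag{8}$$

### Step 3: Small changes of radius

A sample from $\tilde P$ is a function of $K$ independent variables, namely the seed and the rounding randomness of each target. Each variable affects at most $v$ coordinates. Bounded differences, Donsker–Varadhan and Kantorovich duality give
$$W(\tau,\tilde P)\le v\sqrt{D_{\rm KL}(\tau\|\tilde P)/(2K)}. \tag{9}$$

**Lemma B.1.** If $D_{\rm KL}(\tau\|\tilde P)\le(1+\epsilon)\rho+4\zeta K$, then $\tau$ is within distance $2.5\epsilon$ of $\mathcal T_\rho(\tilde P)$.

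*Proof.* Let $d=D_{\rm KL}(\tau\|\tilde P)$. We may assume $d>\rho$. With $t=\rho/d$, convexity shows that $\tau'=t\tau+(1-t)\tilde P$ belongs to $\mathcal T_\rho(\tilde P)$. Moreover,
$$1-t\le\epsilon+\min\{1,4\zeta K/d\}\le\epsilon+\sqrt{4\zeta K/d}.$$
Using $W\le1$ and (9), we get
$$W(\tau,\tau')\le(1-t)W(\tau,\tilde P)\le\epsilon+v\sqrt{2\zeta}\le2.5\epsilon.\qquad∎$$

### Step 4: What backing off does

Call $\mathbf y\in Y^Q$ *frequent* if $\hat p_Q(\mathbf y)\ge\theta$, and *rare* otherwise. Define its set of *forgotten targets* by
$$F_Q(\mathbf y)=\begin{cases}\emptyset&\text{if }\mathbf y\text{ is frequent},\\ S_Q\cup\bigcup_{Q'\text{ child of }Q}F_{Q'}(\mathbf y_{Q'})&\text{if }\mathbf y\text{ is rare.}\end{cases}$$
Let $A_Q(\mathbf y)\subseteq Y^Q$ be the set of patterns that agree with $\mathbf y$ outside $F_Q(\mathbf y)$. Let $b_Q\le b$ be the largest total seam size on a downward path from $Q$.

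**Lemma B.2.** For each node $Q$ in the tree of a good root and each $\mathbf y\in Y^Q$,
$$e^{-\zeta|Q|}\tilde P_Q(\mathbf y)\le w_Q(\mathbf y)\le e^{\zeta|Q|}\tilde P_Q(A_Q(\mathbf y)),\qquad|F_Q(\mathbf y)|\le\frac{b_Q}h\log\frac1{w_Q(\mathbf y)}.$$

*Proof.* We use induction from the leaves. For frequent $\mathbf y$, the first two bounds follow from (5) and (7). The third holds because $w_Q\le1$. Now let $\mathbf y$ be rare.

*Lower bound on $w_Q$.* By (7), $P_Q(\mathbf y)\le e^{\zeta/2}\theta$. So (5) gives $\tilde P_Q(\mathbf y)\le e^{\zeta|Q|}\theta$. By independence of the children and induction, we also have
$$\tilde P_Q(\mathbf y)\le\prod_{Q'}\tilde P_{Q'}(\mathbf y_{Q'})\le e^{\zeta|Q|}\prod_{Q'}w_{Q'}(\mathbf y_{Q'}).$$
These two inequalities cover both terms of the minimum in (3).

*Upper bound on $w_Q$.* The event $A_Q(\mathbf y)$ is the intersection of the independent events $A_{Q'}(\mathbf y_{Q'})$. Hence
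$$w_Q(\mathbf y)\le\prod_{Q'}w_{Q'}(\mathbf y_{Q'})\le e^{\zeta|Q|}\tilde P_Q(A_Q(\mathbf y)).$$

*Size of $F_Q$.* By (3), $\log(1/w_Q)$ is at least $h$ and also at least $\sum_{Q'}\log(1/w_{Q'})$. Therefore
$$|F_Q|\le|S_Q|+\frac{\max_{Q'}b_{Q'}}h\sum_{Q'}\log\frac1{w_{Q'}}\le\frac{|S_Q|+\max_{Q'}b_{Q'}}h\log\frac1{w_Q},$$
where an empty maximum is zero. The last numerator equals $b_Q$. ∎

Now let $Q$ be a good root and put $Z_Q=\sum_{\mathbf y}w_Q(\mathbf y)$. Since $h\ge4Ls$, we have
$$|Y|^s\sqrt\theta\le\zeta/2. \tag{10}$$
The functions $w_Q$ and $\hat p_Q$ differ only on rare patterns, where both lie in $[0,\theta]$. Thus $|Z_Q-1|\le\zeta/2$, and so $|\log Z_Q|\le\zeta$.

For a pattern $\mathbf y$ on all good roots, let $F(\mathbf y)$ be the union over these roots of the sets $F_Q(\mathbf y_Q)$. Let $A(\mathbf y)$ be the set of patterns that agree with $\mathbf y$ outside $F(\mathbf y)$. Multiplying over the roots gives
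$$e^{-2\zeta K}\tilde P(\mathbf y)\le\mu(\mathbf y)\le e^{2\zeta K}\tilde P(A(\mathbf y)). \tag{11}$$

### Step 5: Imitating a member of the estimated ball

Let $\hat\tau\in\mathcal T_\rho(\mu)$. For each good root, Lemma B.2 and (10) give
$$\mathbb E_{\mu_Q}e^{h|F_Q|/(2b)}\le1+\frac1{Z_Q}\sum_{\mathbf y\text{ rare}}\sqrt{w_Q(\mathbf y)}\le1+\zeta.$$
By Donsker–Varadhan, $\mathbb E_{\hat\tau}|F|\le(2b/h)(\rho+\zeta K)$. Since $2b/h\le\epsilon/(2rL)$, $L\ge1$ and $\rho\le rK$, it follows that
$$\mathbb E_{\hat\tau}|F|\le\epsilon K,\qquad L\,\mathbb E_{\hat\tau}|F|\le\epsilon\rho+\zeta K. \tag{12}$$

Let $\mathsf M$ be the Markov kernel that sends $\mathbf y$ to a sample from $\tilde P(\cdot\mid A(\mathbf y))$. Put $\tau=\hat\tau\mathsf M$. The kernel changes only forgotten targets, so $W(\hat\tau,\tau)\le\epsilon$.

To bound the divergence of $\tau$, define the finite measure $\nu(\mathbf y)=\mu(\mathbf y)e^{-L|F(\mathbf y)|}$. If $\mathbf y'\in A(\mathbf y)$, the Hamming distance $\mathrm{Ham}(\mathbf y,\mathbf y')$ is at most $|F(\mathbf y)|$. By (11),
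$$\begin{aligned}(\nu\mathsf M)(\mathbf y')&=\sum_{\mathbf y:\,\mathbf y'\in A(\mathbf y)}\mu(\mathbf y)e^{-L|F(\mathbf y)|}\frac{\tilde P(\mathbf y')}{\tilde P(A(\mathbf y))}\\&\le e^{2\zeta K}\tilde P(\mathbf y')\sum_{\mathbf y}e^{-L\,\mathrm{Ham}(\mathbf y,\mathbf y')}\\&\le e^{2\zeta K}\big(1+|Y|e^{-L}\big)^K\tilde P(\mathbf y')\le e^{3\zeta K}\tilde P(\mathbf y').\end{aligned}$$
Data processing and (12) now give
$$\begin{aligned}D_{\rm KL}(\tau\|\tilde P)&\le D_{\rm KL}(\hat\tau\|\nu)+3\zeta K\\&=D_{\rm KL}(\hat\tau\|\mu)+L\,\mathbb E_{\hat\tau}|F|+3\zeta K\le(1+\epsilon)\rho+4\zeta K.\end{aligned}$$
By Lemma B.1, $\hat\tau$ is within $3.5\epsilon$ of $\mathcal T_\rho(\tilde P)$. Taking $\rho=0$ shows in particular that $W(\mu,\tilde P)\le3.5\epsilon$.

### Step 6: The other direction

Let $\tau\in\mathcal T_\rho(\tilde P)$.

If $\rho\ge2\zeta K$, apply Lemma B.1 with radius $\rho-2\zeta K$. It places $\tau$ within $2.5\epsilon$ of $\mathcal T_{\rho-2\zeta K}(\tilde P)$. By (11), this set is contained in $\mathcal T_\rho(\mu)$.

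If $\rho<2\zeta K$, then (9) gives $W(\tau,\tilde P)\le\epsilon$. Hence $W(\tau,\mu)\le4.5\epsilon$.

This proves (8). The event fixed in Step 2 does not depend on $\rho$, so the theorem follows. ∎

## C Proof of Theorem 5.3

Let $\widehat{\mathrm{Val}}$ be the robust value over $\mathcal T_{\hat\rho}(\mu)$. It depends only on the marginal effort distributions, so it is also defined on $\mathcal P$. Call the roots and the uncovered singletons *blocks*. They are independent under $\mu$, and their sizes satisfy $\sum_Q|Q|^2\le sK$.

**Radius.** If $\rho<\hat\rho$, then $\hat\rho=\epsilon^2K/s$. By bounded differences and Donsker–Varadhan, a member of $\mathcal T_{\hat\rho}(\mu)$ lowers the expected utility below its value under $\mu$ by at most $\sqrt{\hat\rho sK/2}\le\epsilon K$. Together with Theorem 5.2, this gives, for all $\pi$,
$$\mathrm{Val}(\pi)-10\epsilon K\le\widehat{\mathrm{Val}}(\pi)\le\mathrm{Val}(\pi)+9\epsilon K. \tag{13}$$

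**Effort levels.** Round each effort of a patrol down to $\mathcal A$. Since $B\le K$, at most $\epsilon K$ efforts exceed $1/\epsilon$. The others move by at most $\epsilon$. The utility therefore changes by at most $2\epsilon K$, and $\max_{\mathcal P}\widehat{\mathrm{Val}}\ge\mathrm{OPT}-12\epsilon K$.

**Multiplier.** Since $\hat\rho>0$, KL duality (Hu and Hong, 2013) gives
$$\widehat{\mathrm{Val}}(\mathbf m)=\sup_{\alpha>0}\{\Phi_\alpha(\mathbf m)-\alpha\hat\rho\}.$$
We also have $\Phi_\alpha(\mathbf m)=\min_\tau\{\mathbb E_\tau U(\mathbf m,\cdot)+\alpha D_{\rm KL}(\tau\|\mu)\}$. So $\Phi_\alpha$ lies in $[0,K]$, is concave in $\mathbf m$, and is nondecreasing in $\alpha$.

The supremum may be restricted to $\alpha\le K/\hat\rho\le s/\epsilon^2$. Indeed, larger $\alpha$ gives a negative objective, while the limit as $\alpha\to0$ is nonnegative. Rounding $\alpha$ up to a multiple of $\epsilon/r$ costs at most $\epsilon\hat\rho/r\le\epsilon K$.

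**Optimization.** Along the segment $\mathbf m+t(\mathbf m'-\mathbf m)$, the second derivative of $\Phi_\alpha$ is $-1/\alpha$ times the variance of $U(\mathbf m',\cdot)-U(\mathbf m,\cdot)$ under the tilted distribution. That distribution is a product over blocks. The second derivative is therefore at least $-C$, where $C=sK/\alpha\le srK/\epsilon$.

For a concave function with this property, $I$ Frank–Wolfe steps of sizes $2/(i+2)$, $i=0,1,\dots$, end within $2C/(I+2)$ of the maximum (Jaggi, 2013, Theorem 1). Here that is at most $\epsilon K$. The selected score is thus at least $\mathrm{OPT}-14\epsilon K$. The first step has size one, so the final point is a convex combination of $I$ vertices.

**Rounding.** The polytope $\mathcal P$ is a product of simplices cut by one halfspace. Each of its vertices lies on an edge of the product, and so randomizes at most one target. Setting that effort to zero gives a patrol in $\mathcal X$ and changes the utility by at most $1\le\epsilon K$.

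By (13), the returned strategy has $\mathrm{Val}\ge\text{score}-10\epsilon K$. This proves both the bound on the gap and the bound on the score.

**Time.** Frequencies, weights and gradients are computed by enumerating at most $|Y|^s\le N$ patterns per node. Each Frank–Wolfe step solves a linear multiple-choice knapsack problem, which takes $O(K|\mathcal A|)$ time (Zemel, 1984). The total number of steps is polynomial in $s$, $r$ and $1/\epsilon$. ∎

## D Diffusion Models That Hide a Coset

Fix integers $c,\ell\ge1$ and a graph $H$ with $n$ vertices. A *layout* is a matrix $\mathsf H$ over $\mathbb F_2$ whose columns (*bits*) and rows (*checks*) are assigned to vertices. Each vertex holds at most $c$ bits and at most $c$ checks, and each check involves only bits within distance $\ell$ of it.

The code of the layout is $\mathcal C=\ker\mathsf H$, and $\mathcal C^\perp$ is the row space of $\mathsf H$. For a bit vector $e$, let $E(e)$ be the set of vertices that hold a nonzero bit of $e$.

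### D.1 The model

Take $T=1$, $a_1=\beta_1=0$, $c_1=1$, and a standard Gaussian $\mathbf z^1$. Let $\Psi$ be the standard normal distribution function.

At each vertex $i$, split $2^c\Psi(z_i^1)$ into its integer part $g_i$ and its fractional part $t_i$. These are independent and uniform. Read the *label* $g_i$ as $c$ binary digits, and assign one digit to each check at $i$. This defines a vector $g$ indexed by the checks. The *amplitude* $A_i$ is $2-2^{c+2}|t_i-1/2|$, clipped to $[0,1]$. Then
$$\Pr(A_i>0)=2^{-c},\qquad\Pr(A_i=1)=2^{-c-1}.$$

Given a hidden bit vector $\sigma$, put $e=\sigma+\mathsf H^\top g$ and define the output by
$$z_j=f_{1,j}(\mathbf z^1)=\mathbf 1[j\notin E(e)]\cdot\min_{i\in\mathcal B_\ell(j)}A_i. \tag{14}$$

This model satisfies Assumption 1 with $\Lambda=4^{c+1}$. Each amplitude is $\Lambda$-Lipschitz in its input. If two inputs have the same labels on $\mathcal B_\ell(j)$, their indicators agree and the bound follows. Otherwise their labels differ at some $i\in\mathcal B_\ell(j)$, and $A_i$ vanishes somewhere between the two inputs. Both outputs then lie between $0$ and $\Lambda$ times the difference of the inputs at $i$.

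**What samples reveal.** Call a vertex *live* in a sample if its amplitude is positive. Given the amplitudes, $\mathbf z$ is a function of the bits of $e$ at live vertices. The vector $e$ is uniform on $\sigma+\mathcal C^\perp$. Its restriction to live vertices is therefore uniform among the vectors that have the same inner product as $\sigma$ with every codeword supported there. Consequently:

> (∗) Given the amplitudes, the law of a sample depends on $\sigma$ only through its inner products with codewords supported on live vertices.

**What nature can do.** Take $B=K$. For a parameter $\lambda\in[0,1]$, use the utility
$$u_j(x,z)=(1-x)(1-z)+\lambda x, \tag{15}$$
with efforts above $1$ treated as $1$. Here patrolling prevents poaching at a cost of $1-\lambda$ per unit of effort. Assumption 2 holds, and $u_j$ is nonincreasing in $z$.

Conditioning on prescribed labels and on all amplitudes being $1$ costs at most $2c+1$ nats per vertex. So if $\rho\ge(2c+1)n$, a strategy with mean efforts $\bar x_j\in[0,1]$ has
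$$\mathrm{Val}=\lambda\sum_j\bar x_j+\min_{e\in\sigma+\mathcal C^\perp}\sum_{j\in E(e)}(1-\bar x_j). \tag{16}$$

### D.2 From codes to lower bounds

**Lemma D.1.** Suppose that $\mathcal C$ has dimension $k\ge1$ and that $|E(e)|\ge d$ for every nonzero $e\in\mathcal C$. Let $G$ contain $M$ vertex-disjoint copies of $H$, and let $\rho\ge(2c+1)Mn$. Then every planner with $N\le2^{cd-k}/10$ samples has, on some instance, expected gap at least
$$\frac{Mkd}{18\,n\log_2^2(2^{c+1}n)}.$$

*Proof.* Let $w=\max_\sigma\min_{e\in\sigma+\mathcal C^\perp}|E(e)|$, attained at $\sigma^*$. There are $2^k$ cosets, and at most $(2^{c+1}n)^w$ vectors have $|E(e)|\le w$. Hence
$$w\ge k/\log_2(2^{c+1}n).$$

Consider one copy of $H$. Put $y_j=1-\bar x_j$ and $S=\sum_jy_j$. Fewer than $d$ vertices have $y_j>S/d$, so no nonzero codeword is supported on those vertices. Among the bits at the other vertices, there are therefore $k$ bits onto which $\mathcal C$ projects bijectively. Cosets of $\mathcal C^\perp$ correspond to linear functionals on $\mathcal C$, so every coset has a representative supported on these $k$ bits. It follows that $w\le k$ and that the minimum in (16) is at most $kS/d$.

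Set $\lambda=w/(2n)$. There are two cases.

- If $\sigma=0$, the value is $\lambda(n-S)$. The gap is $\lambda S$.
- If $\sigma=\sigma^*$, zero effort has value $w$, while the given strategy has value at most $w/2+kS/d$. The gap is at least $w/2-kS/d$.

Interpret a strategy as guessing $\sigma^*$ if $S>wd/(4k)$, and $0$ otherwise. A wrong guess has gap at least
$$\min\{w^2d/(8kn),\ w/4\}=w^2d/(8kn).$$

Now choose $\sigma\in\{0,\sigma^*\}$ uniformly and independently in each copy. Set outputs and utilities to zero outside the copies. Nature can afford to condition all copies at once, and the budget does not bind. So the total gap is the sum of the gaps of the copies.

In a given copy, the probability that some nonzero codeword is supported on live vertices in some sample is at most $N2^{k-cd}\le0.1$. By (∗), the guess for that copy is wrong with probability at least $0.45$. The expected gap is thus at least $0.45Mw^2d/(8kn)$, which gives the claim. ∎

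## E Proof of Theorem 6.1

**Upper bound.** Run Algorithm 1 with $\delta=\epsilon$. Return a strategy within $\epsilon K$ of optimal against $\mathcal T_\rho(\mu)$. By Theorem 5.2, its expected gap is at most $20\epsilon K$. Apply (4), which remains valid for $\delta=\epsilon$, with $D=2$ and $v=O(\log^2(1/\epsilon))$. Then rescale $\epsilon$.

**Lower bound.** For each $k$ there is a $k\times8k$ binary matrix $J$ such that $aJ$ has weight at least $2k$ for every nonzero $a\in\mathbb F_2^k$. Indeed, by Hoeffding's inequality a random matrix fails with probability at most $2^ke^{-k}<1$.

On the $8k\times8k$ grid, put a bit $b_{ij}$ in every cell and a second bit $a_{ij}$ in each cell with $i\le k$. Set $b_{0j}=0$ and impose the checks
$$\begin{aligned}a_{ij}&=a_{i,j-1}&&(i\le k,\ j>1),\\ b_{ij}&=b_{i-1,j}+J_{ij}a_{ij}&&(i\le k),\\ b_{ij}&=b_{i-1,j}&&(i>k).\end{aligned}$$
This is a layout with $c=2$ and $\ell=1$, so $\Lambda=64$. A codeword is determined by $a=(a_{i1})_{i\le k}$, which is arbitrary. In each row $i\ge k$, the $b$-bits equal $aJ$. The code therefore has dimension $k$, with $n=64k^2$ and $d=14k^2$.

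A square grid of side at least $24k$ contains $M=\lfloor K/(5n)\rfloor\ge K/(10n)$ disjoint copies, and $\rho=K\ge5Mn$. By Lemma D.1, a planner with at most $2^{27k^2}/10$ samples has expected gap $\Omega(K/(k\log^2(2k)))$. This exceeds $\epsilon K$ for $k=\lfloor c_0/(\epsilon\log^2(1/\epsilon))\rfloor$, where $c_0$ is a small absolute constant. ∎

## F Proof of Theorem 6.2

For the upper bounds, use the planner of Appendix E. For fixed $\epsilon,\ell,\Lambda,r$, the number $v$ is bounded over $\mathcal G$. If $\mathcal G$ is hyperfinite, Item 1 of Proposition 5.1 bounds $s$ and $b$, and hence $N$, uniformly over $\mathcal G$. For any $D>\dim\mathcal G$, bound (4) shows that the limit superior in Item 2 is at most $D$.

It remains to prove the lower bounds.

### Proof of Item 1

Suppose that $\mathcal G$ is not hyperfinite. Then there is an $\epsilon_0>0$ with the following property: for every $s$, some nonempty $H\in\mathcal G$ satisfies
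$$|\mathcal B_1(S)|\ge(1+\epsilon_0)|S|\qquad\text{whenever }|S|\le s. \tag{17}$$
Otherwise, for each $\epsilon_0$, we could repeatedly find a set $S$ of bounded size that violates (17), delete its outside neighbors, and set $S$ aside. That would show that $\mathcal G$ is hyperfinite.

Call a vertex set *linked* if it is connected when vertices within distance $2\ell$ are joined. Put $\Gamma=3(\Delta+1)^{2\ell}$. By the standard count of connected subsets, at most $\Gamma^t$ linked sets of size $t$ contain a given vertex. Choose $\ell$ and then $c$ so that
$$\Gamma\exp\big(-(1+\epsilon_0)^\ell/2000\big)\le1/101,\qquad\Gamma2^{-c}\le1/2.$$
Let $\Lambda=4^{c+1}$ and $r=2c+1$. None of these parameters depends on $s$.

Take $G=H$ satisfying (17), with $n$ vertices. Set $\rho=rn$ and $t_0=\lfloor s/(1+\epsilon_0)^\ell\rfloor$. Iterating (17) gives $|\mathcal B_\ell(S)|\ge(1+\epsilon_0)^\ell|S|$ whenever $|S|\le t_0$. We show that $N\le2^{t_0}/100$ samples do not suffice.

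**A random instance.** Each vertex holds one bit. Independently, it holds a check with probability $1/1000$. A check includes each bit within distance $\ell$ independently with probability $1/2$. The bits $\sigma_j$ are independent and equal $1$ with probability $1/4$. We use (14) and (15) with $\lambda=1/4$. By (16),
$$\mathrm{Val}=\min_g\sum_j\big[(1-\bar x_j)e_j+\bar x_j/4\big],\qquad e=\sigma+\mathsf H^\top g. \tag{18}$$

**The planner's value.** Call $j$ *exposed* if, in some sample, it lies in the support of a codeword supported on live vertices. Each linked component of the support of a codeword is again the support of a codeword, because a check meets at most one component. An exposed vertex is therefore of one of two kinds.

- It lies in a linked codeword support of size at most $t_0$. A given set $S$ is a codeword support with probability $(1-1/2000)^{|\mathcal B_\ell(S)|}$. So this case has probability at most $\sum_{t\ge1}101^{-t}=0.01$.
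- It lies in a linked set of $t_0$ vertices that are all live in some sample. This has probability at most $N(\Gamma2^{-c})^{t_0}\le0.01$.

Condition on $\mathsf H$ and on all amplitudes. These determine the exposed vertices and are independent of $\sigma$. By (∗), the bit $\sigma_j$ of an unexposed vertex is independent of the samples, and hence of $\bar x_j$. Its term in (18) at $g=0$ has mean $1/4$. Every term is at most $1$, so the planner's expected value is at most
$$n/4+\tfrac34(0.02)n=0.265n.$$

**The optimal value.** Consider the patrol $x_j=(1-\sigma_j)/2$. Condition on the positions of the $m$ checks, and fix $g$. The terms of (18) are then independent and lie in $[0,1]$.

If no check within distance $\ell$ of $j$ has digit $1$ in $g$, then $e_j=\sigma_j$ and term $j$ has mean $11/32$. Otherwise $e_j$ is a fair bit independent of $\sigma_j$, and the mean is $13/32$.

By bounded differences, the expected minimum over the $2^m$ choices of $g$ is at least $11n/32-\sqrt{nm\log(2)/2}$. Since $\mathbb Em=n/1000$, Jensen's inequality gives $\mathbb E\,\mathrm{OPT}\ge0.325n$.

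The expected gap is thus at least $0.06n>n/20$ on some instance. Since $s$ is arbitrary, $N_{\mathcal G}(1/20;\ell,\Lambda,r)=\infty$. ∎

On a family of bounded-degree expanders, (17) holds with $s=\lfloor K/2\rfloor$. The same proof then shows that $2^{\Omega(K)}$ samples are necessary.

### Proof of Item 2

**The exponent is at least 1.** The class contains the graph with one vertex. Take $\rho=1$ and the utility (15) with $\lambda=1-3\epsilon$. Compare the model $z=0$ with the model that outputs $z^1-t$ clipped to $[0,1]$, where $t^2=1/(6\epsilon)$.

For small $\epsilon$, the second model has $\Pr(z=1)\ge e^{-t^2}$. Mixing it with weight $6\epsilon$ of the point mass at $1$ costs at most $6\epsilon t^2=1$ nat. So nature can make $\mathbb Ez\ge6\epsilon$.

The gap of mean effort $\bar x$ is therefore $3\epsilon\bar x$ in the first model and at least $3\epsilon(1-\bar x)$ in the second. The laws of $N$ samples are within total variation $Ne^{-t^2/2}$. If this is at most $0.1$, one of the two expected gaps is at least $1.35\epsilon$. Hence $\log N_{\mathcal G}=\Omega(1/\epsilon)$.

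**Finding an expanding graph.** Now let $1<D<\dim\mathcal G$. We claim that $\mathcal G$ contains graphs $H$ with arbitrarily many vertices $n$ in which every set $S$ with $|S|\le n/2$ has at least $\phi|S|$ outgoing edges, where $\phi=n^{-1/D}$.

Suppose not. In any large graph of the class, repeatedly remove a set that violates this condition in the remaining graph, until at most $2n/3$ vertices remain. This splits the graph into two parts of size at most $2n/3$ by cutting $O(n^{1-1/D})$ edges. Recursing on the parts shows that the treewidth is $O(n^{1-1/D})$, which contradicts $D<\dim\mathcal G$.

Fix such an $H$ and a number $\gamma\in(0,1-1/D)$. Implied constants below may depend on $\Delta$ and $\gamma$. We use three facts.

1. One unit of flow can be routed between all pairs of vertices of $H$ simultaneously, with load $O(n\log n/\phi)$ on each edge (Leighton and Rao, 1999). So a path drawn from this flow between two independent uniform vertices visits a given vertex with probability $O(\log n/(\phi n))$.
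2. The vertices of $H$ can be partitioned into connected *clusters* of sizes between $1/\phi$ and $O(1/\phi)$. To do so, repeatedly cut a minimal rooted subtree of size at least $1/\phi$ from a spanning tree, and merge the remainder into the last cluster.
3. There are binary codes of any large length, up to a constant factor, whose dimension and distance are linear in the length and whose parity-check matrices have bounded row and column weights (Gallager, 1963).

**Laying out a code.** Take such a code of dimension $k=\Theta(\phi n^{1-\gamma})$. Place its bits and checks at independent uniform vertices. Join each bit to each of its checks by a path drawn from the flow. Also give each bit the cluster that contains its position.

This produces $O(k)$ paths and clusters, each of which contains a given vertex with probability $O(\log n/(\phi n))$. They can be divided into $O(1)$ groups of mutually independent objects. The clusters form one group, and the paths are grouped by a proper edge coloring of the bit–check incidence graph.

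The probability that $\lceil2/\gamma\rceil$ objects of one group contain a given vertex is at most
$$\big(O(n^{-\gamma}\log n)\big)^{\lceil2/\gamma\rceil}=o(1/n).$$
So there is an outcome in which every vertex lies in $O(1)$ objects.

For each original bit, put a copy at every vertex of the connected union of its cluster and its paths. Tie the copies together by equality checks along a spanning tree. Let each original check act on the copies at its own position. This is a layout with $\ell=1$ and $c=O(1)$.

Its code has dimension $k$. A nonzero codeword has $\Omega(k)$ nonzero original bits, each with at least $1/\phi$ copies, and each vertex holds $O(1)$ copies. Hence $d=\Omega(k/\phi)=\Omega(n^{1-\gamma})$.

**Conclusion.** Apply Lemma D.1 with $G=H$, $M=1$, $\Lambda=4^{c+1}$ and $r=2c+1$. Unless $\log N=\Omega(n^{1-\gamma})$, the expected gap per target is
$$\Omega\big(kd/(n^2\log^2n)\big)=\Omega\big(n^{-1/D-2\gamma}/\log^2n\big).$$
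For large $n$ this exceeds $\epsilon=n^{-1/D-3\gamma}$. For these $\ell,\Lambda,r$, the limit superior is therefore at least $(1-\gamma)/(1/D+3\gamma)$. Let $\gamma\to0$ and then $D\to\dim\mathcal G$. ∎

## G Proof of Proposition 6.3

The Cook–Levin tableau shows that the following problem is NP-hard for some constant $c$. We are given a square grid and, at each cell, a condition on the $c$-bit labels within distance 2. We must decide whether some labeling satisfies all the conditions.

Use model (14) with $\ell=2$, replacing its indicator by the indicator that the condition at $j$ holds. Take $u_j=1-z_j$ and $\rho=(2c+1)K$. As in Appendix D, nature can prescribe every label and make every amplitude $1$, and smaller amplitudes do not help it.

Thus $\mathrm{OPT}$ is the least number of violated conditions. It is $0$ for a satisfiable instance and at least $1$ otherwise. ∎
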